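\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{A universal limit on the accuracy of lattice expansions,\\
and the sharp constant for sums of Bernoulli variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

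\begin{document}
\maketitle

\begin{abstract}
Let $S_N$ be the sum of $N$ independent copies of a random variable with finitely many
integer values and span one. Its mean absolute deviation has a complete expansion in powers
of $N^{-1}$. We prove that the variance alone limits the exponential accuracy of this
expansion: every block of $L+1$ consecutive partial sums contains one whose normalised error is
at least $c\exp(-12.675\Var S_N)$, where $L$ and $c>0$ depend only on the law of the summand.
The same holds for the local expansions of four consecutive masses at the mean, taken
together. For summands that are sums of independent Bernoulli variables we find the sharp
constant in the exponent. It exceeds the value $4\pi=12.566\ldots$ of the fair coin, and equals
\[
 4\pi\,\frac{E_2(\tau_0)^2E_4(\tau_0)}{E_6(\tau_0)}=12.620\ldots,
\]
where $E_2,E_4,E_6$ are the Eisenstein series and $-1/\tau_0$ is the zero of $E_2$ on the
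imaginary axis. Laws approaching this value are constructed from comb domains. The best
constant over all finitely supported laws is thus located to within half a per cent.
\end{abstract}

% =====================================================================
\section{Introduction}

Let $X$ take finitely many integer values, and suppose that it has span one, that is, the
differences of its values have greatest common divisor $1$. Write $\mu$ and $\sigma^2$ for
its mean and variance, $S_N$ for the sum of $N$ independent copies of $X$, and
$h_N=\lceil N\mu\rceil-N\mu$. There are polynomials $d_m$ and $c_m$, depending on the law
of $X$, such that
\begin{align}
 \E|S_N-N\mu|&=\sqrt{\frac{2N\sigma^2}{\pi}}\,
 \Bigl(\sum_{m<M}\frac{d_m(h_N)}{N^m}+R_M(N)\Bigr),\label{eq:mad}\\
 \Pr\{S_N=N\mu+h\}&=\frac1{\sqrt{2\pi N\sigma^2}}\,
 \Bigl(\sum_{m<M}\frac{c_m(h)}{N^m}+\widetilde R_M(N,h)\Bigr),
 \qquad N\mu+h\in\Z,\label{eq:loc}
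\end{align}
with remainders $O(N^{-M})$ for fixed $M$ and bounded $h$. Expansions of this kind go back
to Esseen~\cite{esseen} and Daniels~\cite{daniels}.

For the binomial distribution, Elezovi\'c~\cite{e1} found all the coefficients of both
series in terms of Bernoulli polynomials. He also proved that, at an integer mean, the
logarithmic form of \eqref{eq:mad} is enveloping. Later papers treat the other classical
discrete laws~\cite{e2} and other absolute moments of the binomial~\cite{e3}. For general
bounded lattice variables, Buhler, Gamst, Graham and Hales~\cite{bggh} give explicit error
bounds for the one-term Edgeworth expansion.

We ask how small the remainders can become when $M$ is allowed to grow with $N$. In the
binomial case the answer can be anticipated from the theory of Stirling's series, for which
see Boyd~\cite{boyd} and Nemes~\cite{nemes}. The best accuracy is roughly
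\begin{equation}\label{eq:binrate}
 e^{-2\pi N\min(p,q)}=\exp\Bigl(-\frac{2\pi}{\max(p,q)}\Var S_N\Bigr),\qquad q=1-p,
\end{equation}
so that the fair coin is best, with $\exp(-4\pi\Var S_N)$. For a general saddle-point integral
the accuracy is governed by the neighbouring saddles, as explained by Berry and
Howls~\cite{bh}. That principle applies to one law at a time, and it does not say whether a
well-chosen law could make the constant in \eqref{eq:binrate} much larger than $4\pi$. We
know of no earlier bound on this constant that is uniform over laws.

It turns out that the fair coin can be beaten, but by less than one per cent. Let
\begin{equation}\label{eq:kappa}
 \kappa:=\frac{E_2(\tau_0)^2E_4(\tau_0)}{E_6(\tau_0)}=1.004282\ldots,
\end{equation}
where $\tau_0=1.91014\ldots i$ is the solution of $E_2(-1/\tau_0)=0$ on $i(1,\infty)$. To each
law we attach a number $\ell=\ell(X)>0$, defined in \eqref{eq:ell} by a radius of
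convergence. We call $X$ a \emph{Bernoulli sum} if it is a sum of finitely many independent
Bernoulli variables with arbitrary parameters in $(0,1)$. We prove three results.

\begin{itemize}
\item[(A)] \emph{A universal bound.} Every $X$ as above satisfies
 $\ell\le4\pi(2\kappa-1)\,\sigma^2<12.675\,\sigma^2$; see Theorem~\ref{thm:universal}.
\item[(B)] \emph{A lower bound for the remainders.} There are constants $L$, $C$ and $c>0$,
 depending on the law, such that
 \[
  \max_{M\le m\le M+L}|R_m(N)|\ge c\,N^{-C}e^{-\ell N}
  \qquad\text{for all }N\ge1,\ M\ge0.
 \]
 The same holds for \eqref{eq:loc} if the maximum is also taken over
 $h\in h_N+\{0,1,2,3\}$; see Theorem~\ref{thm:lower}.
\item[(C)] \emph{The sharp constant.} For Bernoulli sums the exponent $\ell$ in (B) is
 exact, and the supremum of $\ell/\sigma^2$ over all Bernoulli sums is $4\pi\kappa$; see
 Proposition~\ref{prop:upper} and Theorem~\ref{thm:sharp}.
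\end{itemize}

\medskip\noindent
\textbf{Convention on lower bounds.} Our lower bounds concern blocks of consecutive partial
sums. The length of a block does not depend on $N$, while its position may depend on $N$ in
any way. We make no claim about an isolated partial sum, which could be close to the true
value by accident. The hypotheses on $X$ stated above are in force throughout. The constants
$c,C>0$ may depend on the law, but never on $N$ or $M$.

\medskip
The method is geometric. Bounding a critical value by applying Koebe's theorem to an inverse
function is familiar from Smale's work on polynomials~\cite{smale}. Our inverse function need not
be univalent. We show instead that it cannot take real values on a certain region bounded by
lines and circular arcs, and we then compare it with a conformal map. For Bernoulli sums the
region is a circular triangle. The map of this triangle is known (Bonk~\cite{bonk}), and it
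brings in the Eisenstein series.

% =====================================================================
\section{The saddle-point variable}\label{sec:saddle}

After a translation, the least value of $X$ is $0$. Let $n$ be its greatest value, so that
$0<\mu<n$. Put
\[
 P(z)=\E z^X,\qquad \Lambda(s)=\E e^{s(X-\mu)}=P(e^s)e^{-\mu s},\qquad
 \omega=\Bigl(\frac{P'(z)}{P(z)}-\frac\mu z\Bigr)dz .
\]
Since $\log\Lambda(s)=\sigma^2s^2/2+O(s^3)$, there is a unique germ $s(w)$ with
\begin{equation}\label{eq:sw}
 \Lambda(s(w))=e^{w^2/2},\qquad s(0)=0,\qquad s'(0)=1/\sigma .
\end{equation}
Its Taylor coefficients are real. If $r$ is its radius of convergence, we define
\begin{equation}\label{eq:ell}
 \ell:=r^2/2 .
\end{equation}
Theorem~\ref{thm:universal} will show that $\ell$ is finite. We write $z(w)=e^{s(w)}$ and
$u=w^2/2$.

By \eqref{eq:sw}, $P(z(w))\ne0$ for $|w|<r$, and the pull-back of $\omega$ by $z(w)$ is
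$w\,dw=du$. Since $\omega$ vanishes at $z=1$, it follows that
\begin{equation}\label{eq:nocrit}
 \text{for }0<|w|<r,\quad\omega\text{ does not vanish at }z(w),\quad\text{and so }z(w)\ne1 .
\end{equation}

Let $s_1=s(w)$ and $s_2=s(-w)$. These are the two solutions of $\Lambda(s)=e^u$ near $s=0$.
With $f_h(s)=e^{-hs}/(1-e^{-s})$, define
\begin{equation}\label{eq:F}
 F_h(u)=\frac{w}{2\sigma}\bigl(f_h(s_1)-f_h(s_2)\bigr),\qquad
 \widetilde F_h(u)=\frac{\sigma w}{2}
 \Bigl(e^{-hs_1}\frac{ds_1}{du}-e^{-hs_2}\frac{ds_2}{du}\Bigr).
\end{equation}
Both are even in $w$. By \eqref{eq:nocrit} they are holomorphic functions of $u$ in
$|u|<\ell$, and both equal $1$ at $u=0$.

\begin{lemma}[The coefficients]\label{lem:coeff}
Let $(\frac12)_m=\Gamma(m+\frac12)/\Gamma(\frac12)$. The expansions \eqref{eq:mad} and
\eqref{eq:loc} hold with
\begin{equation}\label{eq:coeff}
 d_m(h)=(-1)^m\bigl(\tfrac12\bigr)_m[u^m]F_h(u),\qquad
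 c_m(h)=(-1)^m\bigl(\tfrac12\bigr)_m[u^m]\widetilde F_h(u).
\end{equation}
\end{lemma}

\begin{proof}
We start from
\begin{equation}\label{eq:contour}
\begin{aligned}
 \E|S_N-N\mu|&=\frac N{\pi i}\int_{-i\pi}^{i\pi}\Lambda(s)^{N-1}\Lambda'(s)f_{h_N}(s)\,ds,\\
 \Pr\{S_N=N\mu+h\}&=\frac1{2\pi i}\int_{-i\pi}^{i\pi}\Lambda(s)^Ne^{-hs}\,ds .
\end{aligned}
\end{equation}
The integrands are $2\pi i$-periodic, and they are entire because $\Lambda'$ vanishes on
$2\pi i\Z$. The second formula is Fourier inversion. For the first, move the segment into
$\Re s>0$, where $f_h(s)=\sum_{j\ge0}e^{-(h+j)s}$. Since
$N\Lambda^{N-1}\Lambda'=\E(S_N-N\mu)e^{s(S_N-N\mu)}$, termwise integration gives
$2\E(S_N-N\mu)^+=\E|S_N-N\mu|$.

The span is one, so $|\Lambda(it)|<1$ for $0<|t|\le\pi$. Near $s=0$, deform the segment onto the
steepest-descent path $s=s(\pm i\sqrt{2t})$, on which $\Lambda=e^{-t}$. For small $\delta>0$,
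the bracket in \eqref{eq:mad} is then
\begin{equation}\label{eq:laplace}
 \sqrt{\frac N\pi}\int_0^\delta e^{-Nt}F_{h_N}(-t)\,t^{-1/2}\,dt
\end{equation}
up to an exponentially small error. The bracket in \eqref{eq:loc} has the same form, with
$\widetilde F_h$ in place of $F_{h_N}$. Watson's lemma gives \eqref{eq:coeff}, uniformly for
bounded $h$.
\end{proof}

For the fair coin, $F_0(u)=\bigl(2u/(1-e^{-2u})\bigr)^{1/2}$. This gives $d_1(0)=-\frac14$ and
$d_2(0)=\frac1{32}$, as in~\cite{e1}.

If $z(w)$ were univalent, Koebe's theorem would give $\ell\le8\sigma^2$, because $z$ omits
$0$. The fair coin violates this inequality (Example~\ref{ex:binomial}). The next lemma takes the
place of univalence.

\begin{lemma}[No real values]\label{lem:nonreal}
Let $0<\lambda\le\ell$, with $\lambda$ finite. Then $0<\Im s(w)<\pi$ on
\[
 T=\{w:\ \Im w>0,\ |w|^2<2\lambda,\ |\Im w^2|<\lambda\}.
\]
\end{lemma}

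\begin{proof}
The set $T$ is connected and $s'(0)>0$, so it is enough to show that $z(w)\notin\R$ on $T$.
Suppose that $z(w_0)$ is real for some $w_0\in T$. Then $z(w_0)=z(\overline{w_0})$. Put
$u_0=w_0^2/2$ and $\theta=\Im w_0^2$, so that $\overline{u_0}=u_0-i\theta$ and
$|\theta|<\lambda$. Consider
\[
 \phi_1(u)=z\bigl(\sqrt{2u}\bigr),\qquad \phi_2(u)=z\bigl(\sqrt{2(u-i\theta)}\bigr),
\]
where the square roots take the values $w_0$ and $\overline{w_0}$ at $u_0$. The two functions
agree at $u_0$, and both pull $\omega$ back to $du$. By \eqref{eq:nocrit}, they are local
inverses of the same primitive of $\omega$. Hence $\phi_1=\phi_2$ near $u_0$.

If $\theta=0$, then $\overline{w_0}=-w_0$. The identity then says that $z$ is even, contrary
to $z'(0)\ne0$.

If $\theta\ne0$, let $u$ run along the segment from $u_0$ to $0$. Then $u-i\theta$ runs from
$\overline{u_0}$ to $-i\theta$. It stays in the disc of radius $\lambda$, and its imaginary
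part never vanishes. The identity therefore persists along the segment, and in the limit
$\phi_2(0)=z(0)=1$. Thus $z(w_1)=1$ at a point with $0<|w_1|^2=2|\theta|<2\lambda$, contrary to
\eqref{eq:nocrit}.
\end{proof}

% =====================================================================
\section{The universal bound}\label{sec:universal}

Let $\HH$ be the upper half-plane. In the variable $v=\pi w^2/\lambda$, the part of $T$ in the
first quadrant becomes the circular quadrilateral
\[
 Q=\{v:\ 0<\Im v<\pi,\ |v|<2\pi\}.
\]
Opening its right end gives the circular triangle
\[
 \Delta=\{v:\ 0<\Im v<\pi\}\setminus\{v:\ \Re v\le0,\ |v|\ge2\pi\}.
\]
Put $b=2\pi$ for $\Omega=Q$ and $b=\infty$ for $\Omega=\Delta$. Let
$\Phi_\Omega:\Omega\to\HH$ be the conformal map that sends the boundary points $-2\pi,0,b$ to
$0,1,\infty$. It extends across $(-2\pi,b)$ by reflection. Finally, let
\[
 \Omega^\sharp=\bigl\{w\in\HH:\ \pi w^2/\lambda\in\Omega\cup\Omega^*\cup(-2\pi,0)\bigr\},
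\]
where $\Omega^*$ is the mirror image of $\Omega$ in $\R$. Thus $Q^\sharp=T$.

\begin{lemma}[Comparison]\label{lem:compare}
Let $\Omega$ be $Q$ or $\Delta$. Suppose that $s$ continues holomorphically to
$\Omega^\sharp$, that $0<\Im s<\pi$ there, and that $\Im s\to0$ at each point of
$I=\{w\in\R:\pi w^2/\lambda<b\}$. Then $\lambda\le4\pi\Phi_\Omega'(0)\,\sigma^2$.
\end{lemma}

\begin{proof}
The function $\cosh^2(s/2)$ maps the strip $0<\Im s<\pi$ conformally onto
$\C\setminus\bigl((-\infty,0]\cup[1,\infty)\bigr)$. Hence the equation
\begin{equation}\label{eq:shat}
 \cosh^2\bigl(\hat s(w)/2\bigr)=\Phi_\Omega(\pi w^2/\lambda)
\end{equation}
defines a conformal map $\hat s$ of $\Omega^\sharp$ onto that strip. Its imaginary part is $0$ on
$I$, and it is $\pi$ on the rest of the boundary apart from the ends of $I$. The maximum principle
for bounded harmonic functions gives $\Im s\le\Im\hat s$. Taking normal derivatives at $0$,
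we obtain $1/\sigma\le\hat s'(0)$. By \eqref{eq:shat},
$\hat s'(0)^2=4\pi\Phi_\Omega'(0)/\lambda$.
\end{proof}

We use the normalised Eisenstein series in $\mathsf q=e^{2\pi i\tau}$,
\[
 E_2=1-24\sum_{k\ge1}\frac{k\,\mathsf q^k}{1-\mathsf q^k},\qquad
 E_4=1+240\sum_{k\ge1}\frac{k^3\mathsf q^k}{1-\mathsf q^k},\qquad
 E_6=1-504\sum_{k\ge1}\frac{k^5\mathsf q^k}{1-\mathsf q^k},
\]
and Klein's invariant $J=E_4^3/(E_4^3-E_6^2)$. We need the following classical facts; see for
instance~\cite{zagier}. First,
\begin{equation}\label{eq:modular}
 E_2(-1/\tau)=\tau^2E_2(\tau)+\frac{6\tau}{\pi i},\qquad
 E_2'=\frac{\pi i}6\,(E_2^2-E_4),\qquad
 \frac{J'}{J-1}=-2\pi i\,\frac{E_4^2}{E_6}.
\end{equation}
Second, $J$ maps $\mathcal F=\{\tau\in\HH:-\frac12<\Re\tau<0,\ |\tau|>1\}$ conformally onto
$\HH$, with $J(i)=1$ and $J(i\infty)=\infty$. Third, the only zero of $E_4$ in
$\overline{\mathcal F}$ is $e^{2\pi i/3}$.

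\begin{lemma}[The two conformal maps]\label{lem:triangle}
We have $\Phi_\Delta'(0)=\kappa$ and $\Phi_Q'(0)\le2\kappa-1$.
\end{lemma}

\begin{proof}
Put
\[
 V(\tau)=-2\pi i\tau-\frac{12}{E_2(\tau)}=-2\pi i\,\frac{E_2(-1/\tau)}{\tau E_2(\tau)} .
\]
Up to the factor $-2\pi i$, this is the equivariant function used in~\cite{ijt,wy} to locate the
zeros of $E_2$. It maps $\mathcal F$ conformally onto $\Delta$. This is the triangle map
of~\cite{bonk}, and we verify it in our normalisation.

On $\overline{\mathcal F}$ we have $|\mathsf q|\le e^{-\sqrt3\pi}$, whence $|E_2-1|<0.11$. So
$V$ is holomorphic there. By \eqref{eq:modular}, $V'=-2\pi iE_4/E_2^2$, which vanishes only at
the corner $e^{2\pi i/3}$.

On the vertical sides $E_2$ is real, so $\Im V=0$ for $\Re\tau=0$ and $\Im V=\pi$ for
$\Re\tau=-\frac12$. On the arc $|\tau|=1$ we have $E_2(-1/\tau)=\overline{E_2(\tau)}$.
There $|V|=2\pi$ and $\arg V=-\frac\pi2-\arg\tau-2\arg E_2$, which forces $\Re V<0$. Also
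$V=-2\pi i\tau-12+o(1)$ at $i\infty$. Thus $V$ maps the three sides of $\mathcal F$
monotonically onto those of $\Delta$, and the argument principle proves the claim.

In particular, $V(i)=-2\pi$, and $V$ has exactly one zero $\tau_0$ on $i(1,\infty)$. This is
the point in \eqref{eq:kappa}. Consequently
\[
 \Phi_\Delta(V(\tau))=\frac{J(\tau)-1}{J(\tau_0)-1},\qquad
 \Phi_\Delta'(0)=\frac{J'(\tau_0)}{(J(\tau_0)-1)V'(\tau_0)}
 =\frac{E_2^2E_4}{E_6}(\tau_0)=\kappa .
\]

For the quadrilateral, consider the bounded harmonic function $a(v)=\arg\Phi_\Delta(v)-\Im v$ on
$\Delta$. It vanishes on the two straight sides and equals $\pi-\Im v$ on the arc, so
$a\ge0$. The function $\Im v+a(v)+a(-\bar v)$ is harmonic on $Q$. It vanishes on
$(-2\pi,2\pi)$ and is at least $\pi$ on the other three sides. It therefore majorises
$\arg\Phi_Q$. Normal derivatives at $0$ give $\Phi_Q'(0)\le1+2(\kappa-1)$.
\end{proof}

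\begin{theorem}[Universal bound]\label{thm:universal}
If $X$ has finitely many integer values and span one, then
\[
 \ell\le4\pi(2\kappa-1)\,\sigma^2<12.675\,\sigma^2 .
\]
\end{theorem}

\begin{proof}
For every finite $\lambda\le\ell$, Lemma~\ref{lem:nonreal} supplies the hypotheses of
Lemma~\ref{lem:compare} with $\Omega=Q$. Now apply Lemma~\ref{lem:triangle}. The value of
$\kappa$ is computed in Section~\ref{sec:numerics}.
\end{proof}

% =====================================================================
\section{The lower bound for the remainders}\label{sec:lower}

The function $s$ has a singularity on $|w|=r$. Each function in \eqref{eq:F}, however, is a
difference over two branches, and we must exclude a cancellation between them. Let
$\mathcal H\subset[0,1]$ be the closure of $\{h_N:N\ge1\}$. It has the property
\begin{equation}\label{eq:arith}
 k\in\Z,\quad k\mu\in\Z,\quad h\in\mathcal H\quad\Longrightarrow\quad kh\in\Z,
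\end{equation}
since under these conditions every $kh_N$ is an integer.

\begin{lemma}[Continuation]\label{lem:continuation}
\leavevmode
\begin{itemize}
\item[(i)] The function $s$ has finitely many singularities on $|w|=r$. Near each such point
 $w_0$, it is a convergent power series in $(w-w_0)^{1/\nu}$ for some $\nu\ge2$, and the coefficient
 of $(w-w_0)^{1/\nu}$ is non-zero.
\item[(ii)] Any local holomorphic solution of $\Lambda(s)=e^u$ can be continued along any
 segment of the $u$-plane, provided that finitely many points are bypassed along small arcs.
 It has a finite limit at the end of the segment.
\end{itemize}
\end{lemma}

\begin{proof}
The form $\omega$ has simple poles at $0$, at $\infty$ and at the zeros of $P$. Hence $|\omega|$
defines a complete metric on $Z=\{z\in\C:zP(z)\ne0\}$.

The map $z(w)$ pulls this metric back to $|w\,dw|$, so it is Lipschitz on $|w|<r$. It therefore
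extends continuously to the closed disc with values in $Z$, and $s$ extends continuously too.
Near a boundary point $w_0$, with $s_0=s(w_0)$, we have
\[
 \log\bigl(\Lambda(s(w))/\Lambda(s_0)\bigr)=(w^2-w_0^2)/2 .
\]
Let $\nu$ be the order of the zero of $\log(\Lambda(s)/\Lambda(s_0))$ at $s_0$. Inversion gives a
series of the stated form, and $w_0$ is a regular point exactly when $\nu=1$. The singular
points are thus isolated, which proves (i).

In (ii), the curve traced by $e^s$ over a part of the segment has finite $|\omega|$-length. It
therefore has a limit in $Z$, and the same inversion applies at the limit. So each point reached
is at worst an isolated algebraic branch point, and it can be passed. By the same argument,
these points cannot accumulate.
\end{proof}

Let $u_1,\dots,u_\gamma$ be the distinct values of $w_0^2/2$ at the singularities in (i). There
is at least one. The functions \eqref{eq:F} are holomorphic at the other points of $|u|=\ell$,
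since \eqref{eq:nocrit} extends to regular points. Near each $u_i$ they have convergent
expansions
\begin{equation}\label{eq:puiseux}
 \sum_{\alpha\in\nu^{-1}\Z,\ \alpha\ge-1}\beta_{\alpha}(h)\,(1-u/u_i)^\alpha ,
\end{equation}
where $\nu$ is now a common denominator. The coefficients are continuous in $h$, and the
convergence is uniform for bounded $h$.

\begin{lemma}[No cancellation]\label{lem:nocancel}
Let $h\in\mathcal H$. The expansion \eqref{eq:puiseux} of $F_h$ at $u_1$ contains a non-zero term
with $\alpha\notin\Z$. The same is true for at least one of $\widetilde F_{h+j}$, $j=0,1,2,3$.
\end{lemma}

\begin{proof}
Choose the branch of $w=\sqrt{2u}$ on the segment $(0,u_1)$ for which $s_1$ is singular at
$u_1$. Continue $s_1$ and $s_2$ once round a small circle about $u_1$, obtaining $s_1^*$ and
$s_2^*$. By Lemma~\ref{lem:continuation}(i), the difference $s_1^*-s_1$ is small and not identically
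zero. Hence
\begin{equation}\label{eq:branch}
 e^{s_1^*}\not\equiv e^{s_1}.
\end{equation}

Suppose that the expansion of $F_h$ contains only integer powers. Then
\[
 \frac w\sigma f_h(s_1^*)-\frac w\sigma f_h(s_2^*)=2F_h(u).
\]
Continue this identity back to $u=0$, using Lemma~\ref{lem:continuation}(ii). The right side
tends to $2$. Let $t_i$ be the limit of $s_i^*$.

If $t_i\notin2\pi i\Z$, then $wf_h(s_i^*)/\sigma\to0$. If $t_i=2\pi ik$, then $\Lambda(t_i)=1$
gives $k\mu\in\Z$. By \eqref{eq:arith}, both $\Lambda$ and $f_h$ are then invariant under translation by
$2\pi ik$. Hence $s_i^*-2\pi ik$ is either $s_1$ or $s_2$, and $wf_h(s_i^*)/\sigma$ tends to $1$ or
$-1$ respectively.

Two numbers from $\{0,1,-1\}$ have difference $2$ only if the first is $1$. So
$s_1^*=s_1+2\pi ik$ near $u=0$, and hence along the whole path. This contradicts
\eqref{eq:branch}.

For the masses, put $y_i=e^{-s_i}$ and $A_i=e^{-hs_i}\,ds_i/du\ne0$. If all four expansions
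contain only integer powers, then near $u_1$
\[
 A_1y_1^j-A_2y_2^j-A_1^*(y_1^*)^j+A_2^*(y_2^*)^j=0,\qquad j=0,1,2,3 .
\]
Outside a discrete set of $u$, the value $y_1$ differs from $y_2$ and, by \eqref{eq:branch},
from $y_1^*$. Vandermonde's determinant then forces $y_2^*=y_1$ and $A_2^*=-A_1$. The first
equation gives $s_2^*=s_1+2\pi ik$, and $\Lambda(s_2^*)=\Lambda(s_1)$ gives $k\mu\in\Z$. By
\eqref{eq:arith}, $A_2^*=A_1$. This is again a contradiction.
\end{proof}

We shall use the transfer theorem of singularity analysis \cite[Theorem VI.5]{fs} in the
following form. Let $G$ be holomorphic in a disc of radius greater than $\ell$, cut radially
outwards from $u_1,\dots,u_\gamma$. Let $\alpha\notin\Z$ and $0<\eta\le1$. Suppose that
$G=\beta(1-u/u_1)^\alpha+O(|u-u_1|^{\alpha+\eta})$ near $u_1$, and that
$G=O(|u-u_i|^{\alpha+\eta})$ near every other $u_i$. Then
\begin{equation}\label{eq:transfer}
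 [u^m]G=u_1^{-m}m^{-\alpha-1}\Bigl(\frac{\beta}{\Gamma(-\alpha)}+O(m^{-\eta})\Bigr).
\end{equation}
The estimate comes from a Cauchy integral, and it is uniform over any family for which the
domain and the bounds on $G$ are uniform.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $X$ have finitely many integer values and span one. There are constants $L$, $C$ and $c>0$,
depending only on its law, such that for all $N\ge1$ and $M\ge0$ both
\begin{equation}\label{eq:blocks}
 \max_{M\le m\le M+L}|R_m(N)|
 \qquad\text{and}\qquad
 \max_{M\le m\le M+L}\ \max_{0\le j\le3}|\widetilde R_m(N,h_N+j)|
\end{equation}
are at least $cN^{-C}e^{-\ell N}$. In particular, with a smaller $c>0$, both are at least
\[
 c\exp\bigl(-12.675\Var S_N\bigr).
\]
\end{theorem}

\begin{proof}
Write $b_m(h)=[u^m]F_h$ and fix $h^0\in\mathcal H$. By Lemma~\ref{lem:nocancel}, there is an
exponent $\alpha_0\notin\Z$ at $u_1$ such that $\beta_{\alpha_0}(h)$ is bounded away from zero
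for $h$ near $h^0$. We isolate this term by means of the operator
\[
 \mathcal L=\prod_{i=2}^\gamma(u-u_i)^B
 \prod_{\substack{\alpha\in\nu^{-1}\Z\\-1\le\alpha<\alpha_0}}
 \Bigl((u-u_1)\frac d{du}-\alpha\Bigr).
\]
The second product removes the terms at $u_1$ with $\alpha<\alpha_0$, and it multiplies the term
with exponent $\alpha_0$ by a non-zero constant. If the integer $B$ is large, the first product
makes $\mathcal LF_h=O(|u-u_i|^{\alpha_0+1})$ at the other singular points. By
\eqref{eq:transfer} with $\eta=1/\nu$,
\[
 \bigl|[u^m]\mathcal LF_h\bigr|\ge c\,m^{-\alpha_0-1}\ell^{-m}
\]
for all large $m$, uniformly for $h$ near $h^0$.

The coefficient on the left is a linear combination of the $b_{m+i}(h)$ with $|i|$ bounded, and
the weights are polynomials in $m$. Since $\mathcal H$ is compact, there are $L_0$ and $m_0$ such
that
\[
 \max_{|i|\le L_0}|b_{m+i}(h)|\ge c\,m^{-C}\ell^{-m}\qquad(m\ge m_0,\ h\in\mathcal H).
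\]
Fix an integer $C_1\ge C+1$, enlarge $m_0$ so that $m_0\ge C_1$, and put $L=m_0+2L_0+1$. Recall
that $(\frac12)_m\ge\frac12(m-1)!$. By \eqref{eq:coeff}, for any $M$ and $N$ there is an index
$m\ge m_0$ with $M\le m<M+L$ and
\[
 \frac{|d_m(h_N)|}{N^m}\ge c\,\frac{(m-C_1)!}{(\ell N)^m}\ge c\,(\ell N)^{-C_1}e^{-\ell N}.
\]
The last step uses $x^k/k!\le e^x$. The left side equals $|R_m(N)-R_{m+1}(N)|$, which proves the
bound for the mean absolute deviation.

For the masses, apply the same argument near each $h^0$ to the function $\widetilde F_{h+j}$
supplied by Lemma~\ref{lem:nocancel}. The final assertion follows from the strict inequality in
Theorem~\ref{thm:universal}.
\end{proof}

% =====================================================================
\section{Sums of Bernoulli variables}\label{sec:bernoulli}

Now let $P(z)=\prod_{j=1}^n(q_j+p_jz)$, where $0<p_j<1$ and $q_j=1-p_j$. On $\HH$ put
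\[
 K(z)=\sum_j\log(q_j+p_jz)-\mu\log z,\qquad\text{so that}\qquad
 K'(z)=\frac{z-1}z\sum_j\frac{p_jq_j}{q_j+p_jz},
\]
with principal logarithms. This is a Schwarz--Christoffel map. Its critical points are $z=1$ and
one simple point between each two consecutive distinct zeros of $P$.

On $(0,\infty)$, the function $K$ traces $[0,\infty)$ once in each direction. As $z$ runs from
$-\infty$ to $0$, the value $\Im K$ decreases in steps from $\pi(n-\mu)$ to $-\pi\mu$. The
steps occur at the zeros of $P$, where $\Re K=-\infty$. By the argument principle, $K$ maps $\HH$
conformally onto a comb domain
\begin{equation}\label{eq:comb}
 W=\{-\pi\mu<\Im u<\pi(n-\mu)\}\setminus\bigl([0,\infty)\cup\Sigma\bigr),
\end{equation}
where $\Sigma$ is a finite union of horizontal rays running to the left.

Take $\lambda=\ell$ in Lemma~\ref{lem:nonreal}. Then $z(T)\subset\HH$, and $K(z(w))=w^2/2$ on $T$
by the identity theorem. Therefore
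\begin{equation}\label{eq:inclusion}
 \{|u|<\ell,\ |\Im u|<\ell/2\}\setminus[0,\infty)\ \subset\ W .
\end{equation}
In particular,
\begin{equation}\label{eq:width}
 \ell\le2\pi\min(\mu,n-\mu).
\end{equation}

\subsection*{The exponent is exact}

The following is a standard steepest-descent estimate. The comb shows that the path of
descent meets no earlier obstruction.

\begin{proposition}[Upper bound]\label{prop:upper}
Let $X$ be a Bernoulli sum and let $0<\rho<\ell$. For all $N\ge1$, $M\ge0$ and bounded $h$ with
$N\mu+h\in\Z$,
\[
 |R_M(N)|+|\widetilde R_M(N,h)|\le C_\rho\,\bigl(\tfrac12\bigr)_M(\rho N)^{-M}.
\]
In particular, both remainders are $O(e^{-\rho N})$ when $M=\rho N+O(1)$.
\end{proposition}

\begin{proof}
By \eqref{eq:comb} and \eqref{eq:inclusion}, $W\cap\R=(-t_1,0)$ with $\ell\le t_1\le\infty$.
The curve $K^{-1}(-t)$, $0<t<t_1$, has finite length. It joins $1$ to a negative number, which is
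either a critical point of $K$ or a zero of $P$. Its logarithm and the mirror image of that
logarithm form a path whose ends differ by $2\pi i$. By periodicity, this path may be used in
\eqref{eq:contour}, and on it $\Lambda=e^{-t}$.

Fix $\delta\in(\rho,\ell)$. The part $t\ge\delta$ of the path contributes
$O(\sqrt Ne^{-\delta N})$ to the bracket in \eqref{eq:mad}. The rest gives \eqref{eq:laplace}
exactly. Since $\sum_m|b_m(h)|\delta^m$ is bounded,
\[
 \Bigl|F_h(-t)\mathbf 1_{t<\delta}-\sum_{m<M}b_m(h)(-t)^m\Bigr|\le C(t/\delta)^M\qquad(t>0).
\]
Integration gives $|R_M(N)|\le C(\frac12)_M(\delta N)^{-M}+C\sqrt Ne^{-\delta N}$. By Stirling's
formula $(\frac12)_M\asymp(M/e)^M$, and $(M/ex)^M\ge e^{-x}$ for $x>0$. Taking $x=\rho N$
absorbs the second term, and the last assertion follows from Stirling's formula as well. The proof
for $\widetilde R_M$ is the same.
\end{proof}

\begin{example}[The binomial distribution]\label{ex:binomial}
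For $n=1$ the set $\Sigma$ is empty, and $W$ is the strip $-\pi p<\Im u<\pi q$ cut along
$[0,\infty)$. On both edges $\Im s=\pi$. Reflection continues $s$ to the cut strip
$-2\pi p<\Im u<2\pi q$. A further reflection, in the real $w$-axis, continues it to the disc
$|w|^2<4\pi\min(p,q)$. With \eqref{eq:width} this gives $\ell=2\pi\min(p,q)$. Hence
\eqref{eq:binrate} is the exact exponential accuracy of the multiplicative expansions
in~\cite{e1}, in the sense of \eqref{eq:blocks}, whether or not the mean is an integer.
\end{example}

\subsection*{The sharp constant}

\begin{theorem}[Sharp constant]\label{thm:sharp}
Over all Bernoulli sums $X$,
\[
 \sup_X\frac{\ell(X)}{\Var X}=4\pi\kappa=12.620\ldots
\]
The supremum is approached by symmetric laws with integer mean.
\end{theorem}

\begin{proof}
\emph{The upper bound.} Take $\lambda=\ell$. A ray of $\Sigma$ with $|\Im u|<\ell/2$ comes from
$-\infty$ and does not meet the left side of \eqref{eq:inclusion}. It therefore lies in
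$\{\Re u\le0,\ |u|\ge\ell\}$. It follows that $w^2/2\in W$ for every $w\in\Delta^\sharp$.

Hence $s(w)=\log K^{-1}(w^2/2)$ continues $s$ to $\Delta^\sharp$, with $0<\Im s<\pi$. Its
boundary values on $\R$ are real, because the cut $[0,\infty)$ corresponds to $z>0$.
Lemmas~\ref{lem:compare} and~\ref{lem:triangle} give $\ell\le4\pi\kappa\sigma^2$.

\medskip
\emph{The extremal laws.} We use the classical correspondence between combs and polynomials
with real zeros; see~\cite{ey}. For $k\ge1$, let $\Delta_k$ be the strip $0<\Im v<\pi$ with the
rays
\[
 \Im v=\frac{j\pi}k,\qquad \Re v\le-\sqrt{4\pi^2-(j\pi/k)^2},\qquad 1\le j\le k-1,
\]
removed. Their tips lie on $|v|=2\pi$, so $\Delta\subset\Delta_k$. Let $\Phi_k$ map $\Delta_k$
conformally onto $\HH$, sending $-2\pi,0,+\infty$ to $0,1,\infty$. The $k$ left ends of
$\Delta_k$ correspond to negative numbers $-a_1,\dots,-a_k$.

The function $\exp(k\Phi_k^{-1}(x))$ is holomorphic on $\HH$ and has continuous real boundary
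values. It tends to infinity as $x\to\infty$, so by reflection it is a polynomial. It vanishes
exactly at the points $-a_j$. These zeros are simple, since its argument jumps by $\pi$ at each of
them. Its value at $1$ is $1$, and therefore
\[
 \exp\bigl(k\Phi_k^{-1}(x)\bigr)=\prod_{j=1}^k\frac{x+a_j}{1+a_j}.
\]
Substitute $x=\cosh^2(s/2)$ and $z=e^s$. The $j$-th factor becomes
\[
 z^{-1}(q_j+p_jz)(p_j+q_jz),\qquad
 p_j=\frac12\Bigl(1+\sqrt{\frac{a_j}{1+a_j}}\,\Bigr),\quad q_j=1-p_j .
\]
The product is thus the function $\Lambda(s)$ of the Bernoulli sum $X^{(k)}$ with parameters
$p_1,q_1,\dots,p_k,q_k$. This law is symmetric about its mean $k$. For it, \eqref{eq:sw} reads
\begin{equation}\label{eq:extremal}
 \cosh^2\bigl(s(w)/2\bigr)=\Phi_k(v),\qquad v=\frac{w^2}{2k}.
\end{equation}
Comparing the terms in $w^2$ gives $\Var X^{(k)}=k/(2\Phi_k'(0))$.

By \eqref{eq:extremal}, $s$ is holomorphic for $v\in Q$, and $\Im s=\pi$ on the upper side of $Q$.
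The mirror image of the cap $\{|v|<2\pi,\ \Im v>\pi\}$ in that side lies in $Q$. By reflection,
$s$ continues to the upper half of the disc $|v|<2\pi$, that is, to the first quadrant of
$|w|^2<4\pi k$.

It is real on the real radius of this quadrant and purely imaginary on the imaginary radius.
Further reflections therefore continue it to the whole disc. With \eqref{eq:width}, we obtain
\begin{equation}\label{eq:ratio}
 \ell(X^{(k)})=2\pi k,\qquad \frac{\ell(X^{(k)})}{\Var X^{(k)}}=4\pi\,\Phi_k'(0).
\end{equation}

\medskip
\emph{The limit.} After reflection, $\Phi_k$ maps $D_k=\Delta_k\cup\Delta_k^*\cup(-2\pi,\infty)$
conformally onto $\C\setminus(-\infty,0]$, with $\Phi_k(0)=1$. So $4/\Phi_k'(0)$ is the conformal
radius of $D_k$ at $0$. As $k\to\infty$, the rays become dense in the part of the strip to the left
of the circle. Every subsequence of $(D_k)$ therefore has kernel
$\Delta\cup\Delta^*\cup(-2\pi,\infty)$. By Carath\'eodory's kernel theorem the conformal radii
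converge. Hence $\Phi_k'(0)\to\Phi_\Delta'(0)=\kappa$, and \eqref{eq:ratio} completes the proof.
\end{proof}

\begin{corollary}\label{cor:sharp}
If $A>4\pi\kappa$, then for every Bernoulli sum there are $L$ and $c>0$ such that both quantities
in \eqref{eq:blocks} are at least $c\exp(-A\Var S_N)$ for all $M$ and $N$. If $A<4\pi\kappa$, there
are a Bernoulli sum and a choice $M=M(N)$ for which both are $o\bigl(\exp(-A\Var S_N)\bigr)$, for
every fixed $L$.
\end{corollary}

\begin{proof}
The first statement follows from Theorems~\ref{thm:lower} and~\ref{thm:sharp}. For the second,
choose $X^{(k)}$ and $\rho>0$ with $A\sigma^2<\rho<\ell$. Then apply
Proposition~\ref{prop:upper} with $M=\lfloor\rho N\rfloor$.
\end{proof}

\begin{example}[Two slightly biased coins]\label{ex:two}
For $k=1$ there are no rays, and $\Phi_1(v)=(e^v-e^{-2\pi})/(1-e^{-2\pi})$. The law $X^{(1)}$ is
that of two coins with success probabilities
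\[
 \tfrac12(1+e^{-\pi})\approx0.5216\qquad\text{and}\qquad\tfrac12(1-e^{-\pi})\approx0.4784 .
\]
It has $\ell=2\pi$, the same as two fair coins, but its variance is only $\frac12(1-e^{-2\pi})$.
Its ratio $\ell/\sigma^2=4\pi/(1-e^{-2\pi})$ already exceeds that of every binomial law.
\end{example}

% =====================================================================
\section{Numerical illustration}\label{sec:numerics}

Write $\tau_0=ix/(2\pi)$, so that $\mathsf q=e^{-x}$. The equation $V(\tau_0)=0$ becomes
\[
 x=\frac{12}{1-24\mathsf q-72\mathsf q^2-\cdots}.
\]
Its solution is $x\approx12.001767$, with $\mathsf q\approx6.13337\times10^{-6}$. Hence
\[
 \kappa=1+696\,\mathsf q+358488\,\mathsf q^2+\cdots\approx1.0042824 .
\]
Table~\ref{tab:rates} lists the resulting constants. Its last column is the asymptotic number
of correct decimal digits per unit of $\Var S_N$. The first four rows use the values of $p$
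tabulated in~\cite{e1}.

\begin{table}[htbp]
\centering
\begin{tabular}{|l|c|r|r|}
\hline
law of the summand & $\ell/\sigma^2$ & value & digits\\
\hline
$\Bin(1,0.1)$ & $20\pi/9$ & 6.9813 & 3.032\\
$\Bin(1,1/\sqrt2)$ & $2\sqrt2\,\pi$ & 8.8858 & 3.859\\
$\Bin(1,2/3)$ & $3\pi$ & 9.4248 & 4.093\\
$\Bin(1,1/2)$ & $4\pi$ & 12.5664 & 5.458\\
\hline
Example~\ref{ex:two} & $4\pi/(1-e^{-2\pi})$ & 12.5899 & 5.468\\
supremum over Bernoulli sums & $4\pi\kappa$ & 12.6202 & 5.481\\
upper bound for finite support & $4\pi(2\kappa-1)$ & 12.6740 & 5.504\\
\hline
\end{tabular}
\caption{The exponential rate of \eqref{eq:mad} per unit of variance.}
\label{tab:rates}
\end{table}

% =====================================================================
\section{Concluding remarks}

\begin{enumerate}
\item We have not determined the supremum of $\ell/\sigma^2$ over all finitely supported laws
 of span one. Theorems~\ref{thm:universal} and~\ref{thm:sharp} place it between $4\pi\kappa$ and
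 $4\pi(2\kappa-1)$. The gap comes from the right-hand arc of $Q$. For a Bernoulli sum, the comb
 allows $s$ to be continued past that arc, and for a general law we have no such continuation.
\item The lower bound of Theorem~\ref{thm:lower} holds for every law considered here, but its
 exponent has been shown to be exact only for Bernoulli sums. For other laws, a high secondary
 maximum of $|P|$ on the unit circle may limit the accuracy sooner.
\item Finite support was used to make $\omega$ a single-valued form that defines a complete
 metric. We do not know whether the same barrier holds for all lattice laws with an exponential
 moment.
\end{enumerate}

% =====================================================================
\end{document}
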